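# Inductive Learning from Fewer Good Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ling showed that DNF formulas are PAC-learnable in polynomial time from any presentation that contains two well-chosen positive examples per term. We determine the optimal constant. For every $\eta>0$, $1+\eta$ examples per term suffice. If each term uses at most a fraction $\omega\le 1/2$ of the variables, then $H(\omega)+\eta$ suffice, where $H$ is the binary entropy. Both constants are optimal under a standard hardness assumption. We also show, unconditionally, that a learner which obtains its terms from the presentation alone cannot go below the constant 2.

## 1 Introduction

The cost of learning depends on who chooses the data. In PAC-learning [Valiant, 1984] all examples are random, and DNF formulas then appear to be intractable. Under an assumption on local pseudorandom generators, any unbounded number of terms is already too many [Daniely and Vardi, 2021].

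A teacher changes the situation. In the model of [Ling, 1991], the learner also receives a set of positive examples, among which some good ones are hidden. Ling's main theorem on Boolean functions (his Theorem 8.2) says that DNF is polynomially learnable if every term is the least general generalization of a constant number of these examples. This costs the teacher up to $2s$ examples for $s$ terms. Ling asked whether a *basic representative set*, which has one example in each term, is enough.

We first show that learners of Ling's kind need $(2-o(1))s$ examples, however the examples are chosen (Theorem 2.1). This leads us to a learner that finds some of the terms by itself. Our main result is that **$(1+\eta)s$ good examples suffice for every $s$-term DNF** (Theorem 6.1). They consist of a suitable basic representative set and $\eta s$ further examples. We then lower the constant for formulas with short terms (Theorem 6.2), and prove a matching conditional lower bound (Theorem 7.1). The price of the improvement is that the degree of the polynomial running time grows as $\eta$ decreases.

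Teachers for DNF have been studied in other models. Goldman and Mathias [1996] require exact identification from every superset of a teaching set, and Mathias [1997] teaches DNF interactively. Lee *et al.* [2007] bound the average teaching dimension of $s$-term DNF on $n$ variables by $O(ns)$. Separation between terms is exploited by Bary-Weisberg *et al.* [2016] and Alman *et al.* [2025], whose algorithms use membership queries. We know of no earlier bound below $2s$ for general DNF in Ling's model.

## 2 Ling's Generative Representative Sets

We identify a term $t$ with the subcube of $\{0,1\}^n$ that satisfies it. Its set of free coordinates is $F(t)$, and its *dimension* is $d(t)=|F(t)|$. For a nonempty set $E$ of instances, $lgg(E)$ is the smallest subcube containing $E$. We write $\log$ for the binary logarithm. We often use the bound $\sum_{j\le\alpha m}\binom mj\le 2^{H(\alpha)m}$ for $\alpha\le1/2$.

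**Definition.** A class of DNF formulas is *PAC-learnable from $g$ good examples* if there are a randomized algorithm and, for each $f$ in the class, a set $G_f$ of at most $g$ positive examples, with the following property. Let $S$ be any set of positive examples containing $G_f$ (a *presentation*). The algorithm receives $S$, $n$, the number $s$ of terms, $\varepsilon$, $\delta$, and random labelled examples from an arbitrary distribution. In time polynomial in $n,s,|S|,1/\varepsilon,1/\delta$, it outputs a polynomially evaluable hypothesis whose error is at most $\varepsilon$ with probability at least $1-\delta$.

In a *generative representative set*, each term is the $lgg$ of at most $r$ examples, for a constant $r\ge2$. Ling's learner lists all such generalizations from $S$, and uses random examples only to select from the list. One might hope to save examples by a cleverer way of forming the list. This is impossible, even with unlimited computation.

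**Theorem 2.1** *Let $s$ and $\Lambda$ be polynomially bounded in $n$. Let $\Phi$ map sets of instances to lists of at most $\Lambda$ terms. Suppose that each $s$-term DNF $f$ has a set $G_f$ of at most $g$ positive examples such that $f$ is equivalent to a disjunction of terms from $\Phi(G_f)$. Then $g\ge(2-o(1))s$ as $n\to\infty$.*

*Proof.* We may assume $s\le g\le2s$. Put $d=\lfloor\sqrt n\rfloor$ and $V=\binom nd$. Consider sequences of $s$ terms of dimension $d$ in which points of different terms are always at distance at least 2. Two random terms of dimension $d$ violate this condition with probability at most $(n+1)2^{2d-n}$. So for large $n$ there are at least $\frac12(V2^{n-d})^s$ such sequences. We count them again through their good sets.

Order $G_f$ so that it begins with one example from each term that it meets. Write the first $s$ examples in full, or all of them if there are fewer. Each later example differs from one of these in at most $d$ coordinates. Hence at most
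$$(g+1)\,2^{sn}\,\big(s(d+1)V\big)^{g-s}$$
sets $G_f$ occur.

A subcube contained in $f$ is connected, so it lies in a single term of $f$. Each term $t$ of $f$ is therefore a union of at most $\Lambda$ listed terms. One of these has at least $2^d/\Lambda$ points, and $t$ arises from it by deleting at most $\log\Lambda$ literals. Given $G_f$, this leaves $2^{O(\log^2n)}$ choices for each term. Comparing the two counts gives
$$s(\log V-d)\le(g-s)(\log V+O(\log n))+O(s\log^2n).$$
Since $\log V\ge(d/2)\log n$, we obtain $g-s\ge(1-o(1))s$. ∎

## 3 Intuitions of Shared Examples

Terms with a common point can share an example. Let $opp(z,t)$ be the point of $t$ that differs from $z$ on every free coordinate of $t$. If $z\in t$, then $t=lgg(\{z,opp(z,t)\})$. For instance, the terms $x_1x_2$, $x_2x_3$ and $x_3x_4$ are generated by pairing 1111 with 1100, 0110 and 0011. Terms that pass close to $z$ can share it too, provided that a few corrections are supplied.

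Terms that are far apart cannot share, and these are the terms used in Theorem 2.1. However, they need no teacher. If we sort random examples by their values on a few random coordinates, then distant terms fall into different cells. A cell that meets only a constant number of terms is easy to learn.

The point is that one notion of closeness serves both purposes, even when the terms have very different dimensions. Every DNF then splits into groups that are cheap to teach and a remainder that need not be taught.

## 4 Crowds and Scattered Sets

Fix an integer $k\ge2$ and a number $\gamma$ such that $1/\gamma$ is a positive integer. Let $dist(z,t)$ be the number of literals of $t$ that are false at $z$.

**Definitions.** A *crowd* consists of $k$ distinct terms $t_1,\dots,t_k$ for which there is a point $z\in t_1$, the *center*, such that
$$d(t_i)\le d(t_1)\quad\text{and}\quad dist(z,t_i)\le\gamma\,d(t_1)\qquad(1\le i\le k).$$
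A set of terms is *scattered* if it contains no crowd.

Subsets of a scattered set are scattered. By removing crowds one at a time, we can partition any set of $s$ terms into at most $s/k$ crowds and a scattered remainder.

## 5 Learning with Missing Terms

### 5.1 Covering Scattered Terms

The procedure COVER in Figure 1 receives a set $Q$ of positive examples and a set $N$ of negative examples. Its cells come from the coordinate sampling used for nearest neighbor search by Indyk and Motwani [1998]. Inside a cell it excludes unwanted terms by one literal each, an idea from the learning of $k$-term DNF [Blum and Singh, 1990]. Put
$$C=4s(11s)^{1/\gamma},\qquad B=(n+3)\,C\,(2n+1)^k.$$
Put $\rho_0=1$, and $\rho_d=\min\{1,\lceil\ln4s\rceil/(\gamma d)\}$ for $d\ge1$.

```
for d = n down to 0, repeat n+3 times:
   put each coordinate in R independently with probability ρ_d
   partition Q into nonempty cells by the values on R
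   if there are at most C cells then
      for each cell E:
         while some term c with fewer than k literals has
               E∩c nonempty and lgg(E∩c) disjoint from N:
            output lgg(E∩c)
            delete the points of E∩c from E and from Q
```

FIGURE 1: THE PROCEDURE COVER$(Q,N)$

**Lemma 5.1** *COVER always outputs at most $B$ terms, all disjoint from $N$, in time polynomial in $B$, $|Q|$ and $|N|$. Suppose that some scattered set of at most $s$ terms covers $Q$ and is disjoint from $N$. Then the output covers $Q$ with probability at least $7/8$.*

*Proof.* There are at most $(2n+1)^{k-1}$ choices of $c$, and each is used at most once in a cell. At most $(n+1)(n+3)C$ cells are processed. This proves the first statement.

Let $\mathcal T$ be the scattered set, and let $\mathcal T_d$ consist of its terms of dimension at most $d$. The *level* of a point of $Q$ is the largest dimension of a term of $\mathcal T$ containing it. Suppose that all points remaining at the start of stage $d$ have level at most $d$. Consider one repetition in this stage and a remaining point $x$ of level $d$, say $x\in t\in\mathcal T$ with $d(t)=d$. We show that $x$ is deleted with probability at least $1/2$.

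The number of cells is at most $\sum_{u\in\mathcal T_d}2^{|R\cap F(u)|}$. The expectation of this sum is at most
$$s(1+\rho_d)^d\le s\,e^{\lceil\ln4s\rceil/\gamma}\le C/4.$$
So there are more than $C$ cells with probability at most $1/4$.

Call $u\in\mathcal T_d$ *far* if $dist(x,u)>\gamma d$. For a far term $u$, the probability that $R$ misses every coordinate at which $x$ violates $u$ is at most $1/(4s)$. Indeed it is zero if $\rho_d=1$, and at most $e^{-\rho_d\gamma d}$ otherwise. Thus, with probability at least $1/2$, the cells are processed and the cell $E$ of $x$ meets no far term. Assume that this happens.

Let $U$ be the set of terms of $\mathcal T_d$ that are not far. It contains $t$ and covers $E$. Also $|U|<k$, since otherwise there would be a crowd with first term $t$ and center $x$.

We claim that the while loop continues as long as $E$ is nonempty. For $y\in E$, let $U(y)\ne\emptyset$ be the set of terms of $U$ containing $y$. Choose $y\in E$ with $U(y)$ minimal under inclusion. From each term of $U\setminus U(y)$ take a literal false at $y$, and let $c$ be the conjunction of the negations of these literals. Then $y\in c$, and $c$ has fewer than $k$ literals. Every $y'\in E\cap c$ has $U(y')\subseteq U(y)$, so $U(y')=U(y)$. Hence $lgg(E\cap c)$ is contained in each term of $U(y)$, and is disjoint from $N$. This proves the claim, so $x$ is deleted.

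A point of level $d$ therefore survives stage $d$ with probability at most $2^{-n-3}$, given that the earlier stages removed all higher levels. There are at most $2^n$ points, so the probability that some stage is the first to fail is at most $1/8$. Finally, every deleted point is covered by an output term. ∎

### 5.2 Using a List of Terms

Now suppose that the learner has a list $L$ containing some terms of the target, together with arbitrary other terms. It does not know which are which. If the listed terms of the target cover many examples, one of them makes progress. If they cover few, a small subsample avoids them and COVER applies. Figure 2 combines the two cases with the greedy covering and Occam arguments of [Blumer *et al.*, 1989]. Put
$$M=2nB+3,\qquad T=32nsM+8\lceil\ln(2/\delta)\rceil,\qquad m=\lceil\varepsilon^{-1}(2nT+\ln(2/\delta))\rceil.$$

```
draw m random examples
let Q be the set of positive ones, N the set of negative ones
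remove from L every term that meets N
repeat T times, stopping if Q is empty:
   form Q0 by M independent uniform draws from Q
   among the terms of L and of COVER(Q0,N), if there are any,
      select one that covers the most points of Q
   delete the points it covers from Q
output the disjunction of the selected terms
```

FIGURE 2: THE LEARNING ALGORITHM

**Theorem 5.1** *Let $f$ have at most $s$ terms, and suppose that its terms outside $L$ form a scattered set. With probability at least $1-\delta$, the algorithm outputs a DNF with at most $T$ terms and error at most $\varepsilon$. Its sample size is*
$$m=(2ns)^{O(k+1/\gamma)}\,\varepsilon^{-1}\ln(2/\delta),$$
*and its running time is $(|L|+1)\,m^{O(1)}$.*

*Proof.* Put $\theta=1/(8sM)$. Call a round *successful* if it deletes at least $\theta|Q|$ points. We show that, whatever the past, a round is successful with probability at least $1/2$.

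No term of $f$ is removed from $L$. If the listed terms of $f$ cover at least $|Q|/(8M)$ points of $Q$, then one of them covers at least $\theta|Q|$, and the round is successful.

Otherwise $Q_0$ avoids these terms with probability at least $7/8$. In that case Lemma 5.1 applies, and COVER covers $Q_0$ with probability at least $7/8$. There are at most $(3^n+1)^B\le4^{nB}$ disjunctions of at most $B$ terms. The probability that one of them covers $Q_0$ but less than half of $Q$ is at most $4^{nB}2^{-M}=1/8$. So with probability at least $5/8$ the output of COVER covers at least half of $Q$. One of its terms then covers at least $|Q|/(2B)\ge\theta|Q|$ points.

Count the rounds after $Q$ becomes empty as successful. By Hoeffding's inequality, at least $T/4\ge n/\theta$ rounds are successful, except with probability $e^{-T/8}\le\delta/2$. Since $2^n(1-\theta)^{n/\theta}<1$, the output is then consistent with the sample. The probability that some consistent DNF with at most $T$ terms has error above $\varepsilon$ is at most $4^{nT}e^{-\varepsilon m}\le\delta/2$. The resource bounds follow from the definitions and Lemma 5.1. ∎

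For constant $k$ and $\gamma$, taking $L$ empty shows that scattered formulas are polynomially learnable under every distribution with no teacher. Taking $L$ to be Ling's list recovers his learnability theorem, and extends it to presentations that fail to generate a scattered set of terms. The bounds on the sample and the hypothesis do not depend on the size of the presentation.[^1]

[^1]: Ling's Theorem 8.2 states a sample size logarithmic in the size of the presentation. This cannot hold in general. Take $s$ mutually distant pairs of points, each pair at distance 2. For each pair, let the target contain either the two points or the square they span. The same $2s$ points generate all these targets, which shatter $s$ other points. So $\Omega(s)$ random examples are needed.

## 6 PAC-Learning DNF from Shared Examples

It remains to teach the crowds. We give each crowd a *record*: a tuple of positive examples, of constant length, from which its terms can be computed. The learner tries all tuples from the presentation and ignores those that do not decode. Additional examples can then only lengthen the list.

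Records contain some coded information. Theorem 2.1 shows that coding alone could not yield the next theorem.

### 6.1 General DNF

**Lemma 6.1** *Let $\lambda=\lceil\log2k\rceil$ and $\gamma=1/(4k\lambda)$. For every crowd $t_1,\dots,t_k$ there are points $z,y\in t_1$ and $a_i\in t_i$ such that a fixed polynomial time procedure computes each $t_i$ from $(z,y,a_1,a_i,i)$.*

*Proof.* Let $z$ be the center, $d=d(t_1)$ and $a_i=opp(z,t_i)$. Let $A_i$ be the set of coordinates at which $z$ violates $t_i$. Then $a_i$ and $z$ differ exactly on the disjoint union
$$\Delta_i=F(t_i)\cup A_i.$$
Here $|A_i|\le\gamma d$ and $|\Delta_i|\le2d$. Given $\Delta_i$, the set $A_i$ is specified by the positions of its elements in $\Delta_i$. These form a subset of $\{1,\dots,2d\}$ of size at most $\gamma d$.

There are at most $2^{2dkH(\gamma/2)}$ sequences of $k$ such subsets. From $H(x)\le x\log(e/x)$ and $\lambda\ge2$ we get
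$$2kH(\gamma/2)\le\frac{\log(8ek\lambda)}{4\lambda}\le\frac{\log(4e)+2\lambda}{4\lambda}\le1.$$
So the rank of the sequence fits in $d$ bits. Ranking and unranking take polynomial time using binomial coefficients. Let $y$ be the point of $t_1$ that has these bits on $F(t_1)$.

To decode, compare $z$ with $a_1$. Since $A_1$ is empty, this gives $F(t_1)$. Read the sequence from $y$, and compare $z$ with $a_i$ to obtain $\Delta_i$ and then $A_i$. The term $t_i$ is the subcube through $a_i$ with free set $\Delta_i\setminus A_i$. ∎

**Theorem 6.1** *For every fixed $0<\eta\le1$, $s$-term DNF is PAC-learnable, by DNF, from $(1+\eta)s$ good examples. The good set can be taken to be a basic representative set together with at most $\eta s$ further examples. With $k=\lceil2/\eta\rceil$, the sample size is*
$$m=(2ns)^{O(k\log k)}\,\varepsilon^{-1}\ln(2/\delta),$$
*and the running time is $(|S|+1)^4\,m^{O(1)}$.*

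*Proof.* Take $\gamma$ as in Lemma 6.1, and partition the terms of $f$ into crowds and a scattered remainder. Let $G_f$ contain the points $z,y,a_1,\dots,a_k$ of each crowd, and any one point of each remaining term. This is one example per term and at most $2s/k\le\eta s$ others.

Given $S\supseteq G_f$, form $L$ by running the procedure of Lemma 6.1 on all quadruples from $S$ and all $i\le k$. Then $|L|\le k|S|^4$, and $L$ contains every term of every crowd in the partition. The terms of $f$ outside $L$ are scattered, so Theorem 5.1 applies. ∎

For fixed $\eta$ the teacher is also polynomial. To test whether $k$ given terms form a crowd, sort the coordinates into at most $3^k$ classes by how these terms treat them. Only the number of ones of $z$ in each class matters, and all possibilities can be tried.

### 6.2 DNF with Short Terms

Define $h(\omega)=H(\min\{\omega,1/2\})$. This function is continuous, concave and nondecreasing. An example in a short term can identify that term and still have room to describe others. The next lemma is in the spirit of codes for write-once memories [Rivest and Shamir, 1982], except that the constrained positions must also be recovered.

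**Lemma 6.2** *Fix $0<\omega<1/2$ and $0<\xi<1-h(\omega)$. There is a polynomial time decoder with the following property for all large $n$. For every set $W$ of at most $\omega n$ coordinates and every message $\mu$ of $\lfloor(1-h(\omega)-\xi)n\rfloor$ bits, there are a point $a$ vanishing on $W$ and a note of $\lfloor\xi n\rfloor$ bits from which the decoder computes $W$ and $\mu$.*

*Proof.* Choose an even constant $b$ with $\log(b+1)+1\le\xi b/3$. For $j\le b/2$ put
$$p_j=\left\lfloor\log\left(\binom b{b/2}\Big/\binom bj\right)\right\rfloor.$$
The inclusion graph between the $j$-subsets and the $(b/2)$-subsets of a $b$-set is regular on each side. So every family of $j$-subsets has at least $2^{p_j}$ times as many neighbors as members. By Hall's theorem we can assign to each $j$-subset $2^{p_j}$ supersets of size $b/2$, with no superset assigned to two $j$-subsets. For $j>b/2$ put $p_j=0$, and assign to each $j$-subset only itself. These tables have constant size. Since $\binom b{b/2}\ge2^b/(b+1)$, in all cases
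$$p_j\ge b\,(1-h(j/b)-\xi/3).$$

Split the first $n_0=b\lfloor n/b\rfloor$ coordinates into blocks of length $b$. The note gives the number $j$ of elements of $W$ in each block, and the part of $W$ outside the blocks. This takes at most $\xi n/3+b$ bits.

In each block, let the zeros of $a$ be one of the sets assigned to that block's part of $W$, chosen according to the next $p_j$ bits of the message. Outside the blocks let $a$ be zero. The tables recover both $W$ and these bits. By concavity, the number of message bits available is at least
$$n_0\,(1-h(\omega n/n_0)-\xi/3).$$
For large $n$ this exceeds $(1-h(\omega)-\xi)n$. Unused bits are set to zero. ∎

**Theorem 6.2** *For fixed $0<\omega\le1$ and $\eta>0$, DNF formulas with $s$ terms of at most $\omega n$ literals each are PAC-learnable, by DNF, from $(h(\omega)+\eta)s$ good examples.*

*Proof.* By Theorem 6.1 we may assume $\omega<1/2$. Write $h=h(\omega)$. Choose constants
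$$0<\xi\le\min\{\eta/16,(1-h)/2\},\qquad k\ge\max\{2,8/\eta\},$$
and $\gamma\le1/2$ with $H(\gamma)\le\xi$. We may assume that $n$ is large, and in particular that $\xi n\ge1$. For bounded $n$ the learner can list all terms.

Consider a crowd with center $z$. Let $W_i$ be the set of coordinates fixed by $t_i$, and let $A_i\subseteq W_i$ be those at which $z$ violates $t_i$. The term $t_i$ is determined by $z$, $W_i$ and $A_i$. We can write $W_i$ in $\lceil hn\rceil$ bits and $A_i$ in $\lceil\xi n\rceil$ bits.

Put $\kappa=\lceil(h+2\xi)k\rceil\le k$. The descriptions of $W_{\kappa+1},\dots,W_k$ fit into $\kappa$ messages $\mu_1,\dots,\mu_\kappa$ of the length allowed in Lemma 6.2, because
$$\kappa\lfloor(1-h-\xi)n\rfloor-(k-\kappa)\lceil hn\rceil\ \ge\ (\kappa(1-\xi)-kh)n-k\ \ge\ \xi kn-k\ \ge\ 0.$$
For $i\le\kappa$, apply that lemma to $W_i$ and $\mu_i$, obtaining a point $a_i$ and a note. The record has three parts.

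1. The points $z$ and $opp(z,t_1)$, which determine $F(t_1)$.
2. A further $\lceil6\xi k\rceil$ points of $t_1$, whose free coordinates hold all the notes and all the sets $A_i$. These take at most $3\xi kn$ bits, and $d(t_1)\ge n/2$.
3. For $i\le\kappa$, the point $z\oplus a_i\oplus\mathbf 1_{A_i}$. It lies in $t_i$ because $a_i$ vanishes on $W_i$.

The first two parts give $z$, the notes and the sets $A_i$. The third then gives the points $a_i$, and hence all the sets $W_i$. So the record determines the crowd in polynomial time. Its length is at most $(h+8\xi)k+4\le(h+\eta)k$.

Partition the terms of $f$ as before, and let $G_f$ be the union of the records of its at most $s/k$ crowds. The scattered remainder receives no examples. Form $L$ by decoding all tuples of the record's length from $S$, and apply Theorem 5.1. ∎

## 7 Limits of Good Examples

Would an *arbitrary* basic representative set do? A simple observation shows that it would give no help. The substitution $x\mapsto(x,\bar x)$ of [Kearns *et al.*, 1987] makes any DNF monotone, and the all-ones point satisfies every monotone term. A learner could therefore supply such a set for itself, adding unused variables if the examples must be distinct.

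Could a still smaller set be chosen? We show that if the good sets are too small, many targets share one of them, and these targets contain a hard learning problem.

**Theorem 7.1** *Fix $0<\omega\le1$ and $0<\eta<h(\omega)$. Let $s=s(n)$ be polynomially bounded and tend to infinity. Suppose that DNF formulas with $s$ terms of at most $\omega n$ literals are PAC-learnable from $(h(\omega)-\eta)s$ good examples. Then, for some $q(v)\to\infty$, $q(v)$-term DNF on $v$ variables is PAC-learnable without good examples, in polynomial time with polynomial advice depending only on $v$.*

*Proof.* Let $v$ be large, $n=4v^2$, and $b=\min\{s,\lfloor(\log n)/8\rfloor\}$. Divide $\{1,\dots,s\}$ into groups of between $b$ and $2b$ indices. Divide the variables into $\lceil\log s\rceil$ *address* variables, $2b$ *switches*, and $n'=n-O(\log n)$ *data* variables.

Let $X$ be an $s\times n'$ Boolean matrix with at most $\omega n-\lceil\log s\rceil-1$ ones in each row. It defines a formula $f_X$ in the class. The $i$-th term of $f_X$ requires that

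- the address names the group of $i$;
- the switch numbered by the position of $i$ in its group is 1;
- each data variable $j$ with $X_{ij}=1$ is 1.

There are $2^{(h(\omega)-o(1))sn}$ such matrices and at most $(2^n+1)^{(h(\omega)-\eta)s}$ good sets. So one set $G$ is the good set of $f_X$ for all $X$ in a family $\mathcal X$ of at least $2^{\eta sn/2}$ matrices.

Choose a constant $0<\beta<1/2$ with $H(\beta)<\eta/2$. The lemma of Sauer [1972] says that a family of more than $\sum_{j\le D}\binom\ell j$ binary strings of length $\ell$ takes all possible values on some set of more than $D$ positions. Thus $\mathcal X$ takes all possible values on a set $Z$ of more than $\beta sn'$ entries.

In some group of rows, $Z$ contains at least a fraction $\beta$ of the entries. At least $\beta n'/2$ columns then have at least a fraction $\beta/2$ of their entries in this group in $Z$. The group has at most $2^{2b}\le n^{1/4}$ subsets. So at least $\beta n'/(2n^{1/4})\ge2v$ of these columns meet $Z$ in the same rows of the group. We obtain a rectangle $I\times J\subseteq Z$, with $I$ inside one group, $|J|=2v$, and
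$$|I|\ge q(v):=\lceil\beta b/2\rceil\to\infty.$$

Map $x\in\{0,1\}^v$ to the following point $\pi(x)\in\{0,1\}^n$. Its address names the chosen group, and exactly the switches of $I$ are 1. The data variables in $J$ hold $(x,\bar x)$, and the other data variables are 1.

Let $\varphi$ be a DNF on $v$ variables with at most $q(v)$ terms. Repeat terms until there are $|I|$, writing the constant 0 as $x_1\bar x_1$. Since $I\times J\subseteq Z$, some $X\in\mathcal X$ has on $I\times J$ the incidence matrix between these terms and the $2v$ literals. Then $f_X(\pi(x))=\varphi(x)$ for all $x$.

To learn $\varphi$, run the assumed learner with presentation $G$ on the images of the random examples, and compose its hypothesis with $\pi$. The advice consists of $s$, $G$ and $\pi$, none of which depends on $\varphi$. ∎

The conclusion is believed to be false. Daniely and Vardi [2021, Theorem 3.1] show that $q(v)$-term DNF is not polynomially learnable for any $q(v)\to\infty$. Their assumption is that, for every polynomial stretch, Goldreich's generator with a random hypergraph and some predicate of constant arity cannot be efficiently distinguished from uniform with advantage above $1/3$. Because of the advice, we need the non-uniform form of this assumption, in which the distinguishers are circuits of polynomial size.

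## 8 Conclusions and Further Research

Under this assumption, the threshold for polynomial learning of DNF is one good example per term. For terms of at most $\omega n$ literals it is $h(\omega)$ examples per term. The upper bounds need no assumption. Passing below Ling's constant 2 for general DNF requires a learner that uses the random examples to construct terms.

We have not settled what happens at the threshold itself. It remains open whether exactly $s$ well-chosen positive examples suffice, or whether $s+o(s)$ suffice with a fixed polynomial running time. We have also treated only Boolean formulas. A suitable notion of crowd might give a similar saving for first-order Horn clause theories.
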